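# Sharp convergence rates of self-adaptive relaxed CQ algorithms with selection for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Ling and Shi proved strong convergence of anchored relaxed CQ algorithms that select among $N$ output sets by the largest residual or by the largest gradient. We determine the worst-case rates of these algorithms for consistent finite-dimensional problems whose level functions are strongly convex, have Lipschitz gradients and take negative values. With anchor weights $1/(n+1)$ and relaxation factors in a compact subset of $(0,2)$, the error is $O(n^{-1/(2\cdot 2^N)})$ for residual selection and $O(n^{-1/(3\cdot 2^N)})$ for gradient selection. For factors in a compact subset of $(0,1)$, a problem in $\mathbb R^{N+1}$ whose sets are Euclidean balls attains these orders at every iteration, the first for $N\ge1$ and the second for $N\ge2$. We also show that no rule making one relaxed half-space projection per iteration, with factors bounded away from $2$ and nonsummable anchor weights, has an exponent above $1/(2^{N+1}-1)$. Selecting the longest step attains this exponent.

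**Keywords** Split feasibility problem · Multiple output sets · Relaxed CQ algorithm · Selection technique · Convergence rate · Lower bound

**Mathematics Subject Classification** 47J25 · 65K05 · 90C25

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets. The split feasibility problem with multiple output sets (SFPMOS), due to Reich et al. [10], asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1}$$

The case $N=1$ is the problem of Censor and Elfving [4], for which Byrne [3] designed the CQ algorithm. Yang [15] replaced the sets by half-spaces, and López et al. [7] chose step sizes that need no operator norm. Taddele et al. [12] applied both ideas to (1). Yao et al. [16] used a selection technique for the multiple-sets problem.

In 2024, Tong, Ling and Shi [13] combined half-spaces, self-adaptive steps and selection. Their Algorithms 1 and 3 select the largest residual, and their Algorithms 2 and 4 select the largest gradient. They proved strong convergence, without a rate, and tested the algorithms on a problem in which all sets are balls. This leaves three questions. How fast is the convergence on such problems? Are the two rules equally good? Could another rule be much better?

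Rates for projection methods are usually derived from error bounds. Wang and Pang [14] proved Hölder error bounds for convex quadratic inequalities, and Sturm [11] did so for linear matrix inequalities. Borwein et al. [1, 2] and Drusvyatskiy et al. [5] turned such bounds into rates for unanchored iterations. Ochiai et al. [8] found exact rates for certain alternating projections, and Pang [9] gave lower bounds for Haugazeau's anchored method. For $N+1$ balls, applying the error bound one step at a time gives the exponent $1/(2^{N+2}-1)$ for the distance to $\Gamma$ under residual selection. This is only about half of the true exponent.

Our results hold in finite dimensions under Assumption 1 below. For anchor weights $1/(n+1)$ they are as follows.

1. For relaxation factors in a compact subset of $(0,2)$, the distance to the limit is $O(n^{-1/(2\cdot2^N)})$ under residual selection and $O(n^{-1/(3\cdot2^N)})$ under gradient selection (Theorem 4).

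2. For factors in a compact subset of $(0,1)$, one configuration of balls attains both orders, with $N\ge2$ required for the second (Theorem 6). So the worst-case iteration count of gradient selection is the $3/2$ power of that of residual selection.

3. For methods that make one relaxed half-space projection per iteration, with factors bounded away from $2$, the best exponent is $1/(2^{N+1}-1)$. Other nonsummable anchor weights do not improve it (Theorems 4 and 7).

The first two exponents come from the interaction of selection and anchoring. The anchor keeps one constraint violated by about $1/n$, and this hides a degenerate constraint. At distance $z$ from that constraint, its residual has order $z^2$ and its gradient has order $z^3$. The two rules therefore notice it only when $z$ reaches $n^{-1/2}$ and $n^{-1/3}$, respectively.

Section 2 gives the error bounds. Section 3 proves the upper and lower bounds, and Section 4 compares the algorithms.

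## 2 Preliminaries

Put $m=N+1$, $H_m=H$, $A_m=I$ and $Q_m=C$.

**Assumption 1** The spaces are finite-dimensional and $\Gamma\neq\emptyset$. For $1\le i\le m$ we have $Q_i=\{q_i\le0\}$, where $q_i:H_i\to\mathbb R$ is strongly convex, has a Lipschitz gradient and satisfies $\min q_i<0$.

This covers the functions $\|y-c_i\|^2-r_i^2$, $r_i>0$, of [13, Example 1]. It does not require a Slater point for (1).

Write $g_i=q_i\circ A_i$, $g=\max_i g_i^+$ and $d(x)=\operatorname{dist}(x,\Gamma)$. If $g_i(x)>0$, set

$$\delta_i(x)=\frac{g_i(x)}{\|\nabla q_i(A_ix)\|},\qquad v_i(x)=\frac{g_i(x)\nabla g_i(x)}{\|\nabla q_i(A_ix)\|^2}.$$

Otherwise set both to zero. If $Q_i^x$ is the half-space obtained by linearizing $q_i$ at $A_ix$, then $\delta_i=\|(I-P_{Q_i^x})A_ix\|$ and $v_i=A_i^*(I-P_{Q_i^x})A_ix$.

We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and $a\asymp b$ if also $b\lesssim a$. Until Sect. 3.2, constants may depend on the problem, the parameter bounds and the bounded set under consideration.

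**Lemma 1** *Under Assumption 1:*

*(i) on bounded sets, $\delta_i\asymp g_i^+$, $\|v_i\|\asymp g_i^+\|\nabla g_i\|$ and $\|\nabla g_i\|^2\gtrsim g_i^+$;*

*(ii) if $g_i(w)\le0$, then $\langle v_i(x),x-w\rangle\ge\delta_i(x)^2$.*

*Proof* Strong convexity gives $\|\nabla q_i\|^2\gtrsim q_i-\min q_i$. So $\|\nabla q_i(A_ix)\|\asymp1$ when $g_i(x)>0$, which proves the first two estimates. For the third, apply the same inequality to the restriction of $q_i$ to the range of $A_i$. Its minimum is at most $0$, and $A_i^*$ is injective on that range. Part (ii) is the gradient inequality for $g_i$. □

We use two classical facts. Gordan's theorem says that, for finitely many vectors $b_i$ and a subspace $L$, either some $x\in L$ has $\langle b_i,x\rangle<0$ for all $i$, or a nontrivial nonnegative combination of the $b_i$ lies in $L^\perp$. Next, if a family of convex functions is at most $-a<0$ at $\hat x$ and at most $\epsilon\ge0$ at $x$, then it is nonpositive at

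$$x+\frac{\epsilon}{a+\epsilon}(\hat x-x).\tag{2}$$

The following proof uses the reduction behind [11, 14]. We need the additional structure in case (B).

**Lemma 2** *Let Assumption 1 hold. Put $r=N+1$ if $\Gamma$ is a singleton and $r=N$ otherwise. Then one of the following holds, with all estimates valid on bounded sets.*

*(A) $d^{2^{r-1}}\lesssim g$.*

*(B) There is $j\le N$ such that $g_j\ge0$ and $\Omega=\{x:g_i(x)\le0\text{ for all }i\ne j\}$ has nonempty interior. With $z=\sqrt{g_j}$ and $e=\operatorname{dist}(\cdot,\Omega)$,*

$$d^{2^{r-1}}\lesssim z+e,\qquad \delta_j\asymp z^2,\qquad \|v_j\|\asymp z^3,\qquad \max_{i\ne j}\delta_i\asymp\max_{i\ne j}\|v_i\|\asymp e.\tag{3}$$

*Proof* Let $E$ be the set of indices $i$ for which $g_i$ vanishes on $\Gamma$. By averaging, some point of $\Gamma$ satisfies all other constraints strictly. Translate it to the origin.

For $i\in E$, strict convexity of $q_i$ gives $A_i=0$ on $\Gamma$. Since $A_m=I$, we obtain $|E|\le r$. With $b_i=\nabla g_i(0)$, we also have

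$$g_i(x)-\langle b_i,x\rangle\asymp\|A_ix\|^2\quad\text{and}\quad g_i=0\text{ on }\ker A_i\qquad(i\in E).\tag{4}$$

Start with $J_0=\emptyset$, and let $L_k=\bigcap_{i\in J_k}\ker A_i$, so that $L_0=H$. Suppose that $J_k\ne E$. No $x\in L_k$ has $\langle b_i,x\rangle<0$ for all $i\in E\setminus J_k$, since a small multiple of it would contradict the definition of $E$. By Gordan's theorem, there is a nonempty set $I_{k+1}\subset E\setminus J_k$ such that a strictly positive combination of the $b_i$, $i\in I_{k+1}$, lies in $L_k^\perp$. Take such a set of largest cardinality and put $J_{k+1}=J_k\cup I_{k+1}$. The process ends with $J_s=E$ for some $s\le|E|$.

Let $z_k=\operatorname{dist}(x,L_k)\asymp\sum_{i\in J_k}\|A_ix\|$. Taking the above combination in (4) gives

$$z_{k+1}^2\lesssim z_k+\max_{i\in I_{k+1}}g_i^+ .$$

Moreover, $\Gamma=\{x\in L_s:g_i(x)\le0\text{ for }i\notin E\}$. Projecting onto $L_s$ and using (2) gives $d\lesssim z_s+\max_{i\notin E}g_i^+$, where an empty maximum is zero. For $s\ge1$, induction now yields

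$$d^{2^{s-1}}\lesssim z_1+\max_{i\notin I_1}g_i^+,\qquad z_1^2\lesssim g.\tag{5}$$

Hence $d^{2^s}\lesssim g$, and this also holds for $s=0$. If $s<r$, we obtain (A).

If $s=r$, then $I_1=\{j\}$ and $b_j=0$. Here $j\ne m$, because $\nabla q_m$ does not vanish where $q_m=0$. By maximality of $I_1$, no nontrivial nonnegative combination of the $b_i$, $i\in E\setminus\{j\}$, is zero. Gordan's theorem therefore provides a point at which all constraints other than $j$ are strict.

By (2), $e\asymp\max_{i\ne j}g_i^+$. By convexity, $\|\nabla g_i\|\gtrsim1$ whenever $i\neq j$ and $g_i>0$. Finally, $z\asymp\|A_jx\|\asymp z_1$ by (4), and $\|\nabla g_j\|\asymp z$ by Lemma 1 and Lipschitz continuity of $\nabla q_j$. Lemma 1 and (5) now give (3). □

## 3 Results

Let $F:H\to H$ be Lipschitz and $\kappa$-strongly monotone. Let $x^*$ be the unique point of $\Gamma$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in\Gamma$. Fix $0<\underline\rho\le\overline\rho<2$.

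---

**Algorithm 1** Relaxed CQ algorithm with selection

**Step 0.** Take $x_1\in H$ and one of the rules below. Set $n=1$.

**Step 1.** If $x_n\in\Gamma$, put $y_n=x_n$ and go to Step 3. Otherwise, evaluate all quantities at $x_n$ and select $i$, breaking ties arbitrarily.

- Rule I: $i$ maximizes $\delta_i$ over $1\le i\le m$. Put $J=\{i\}$.
- Rule II: $i$ maximizes $\|v_m+v_i\|$ over $1\le i\le N$. Put $J=\{i,m\}$.
- Rule III: $i$ maximizes $\delta_i^2/\|v_i\|$ over the violated constraints. Put $J=\{i\}$.

**Step 2.** Choose any $\rho_n\in[\underline\rho,\overline\rho]$ and compute

$$y_n=x_n-\tau_n\sum_{l\in J}v_l,\qquad \tau_n=\rho_n\frac{\sum_{l\in J}\delta_l^2}{\|\sum_{l\in J}v_l\|^2}.$$

**Step 3.** Put $x_{n+1}=y_n-\alpha_nFy_n$, increase $n$ by one and return to Step 1.

---

**Remark 1** For $Fx=x-u$ we have $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$ and $x^*=P_\Gamma u$. Rules I and II then give Algorithms 1 and 2 of [13], and general $F$ gives their Algorithms 3 and 4. Under Rule II, our $\rho_n$ is half of theirs. Rule III selects the longest step and is not considered in [13]. The algorithms in [13] stop at a feasible point. We continue, since that point need not be $x^*$. No iterate is feasible in our lower bounds.

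Lemma 1(ii) shows that Step 2 is well defined. With $\ell_n=\|x_n-y_n\|$ and $\sigma=(2-\overline\rho)/\overline\rho$, it also gives

$$\|y_n-w\|^2\le\|x_n-w\|^2-\sigma\ell_n^2\quad\text{if }g_l(w)\le0\text{ for all }l\in J.\tag{6}$$

### 3.1 Upper bounds for the three selection rules

In this subsection Assumption 1 holds and $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$. For large $n$, the map $I-\alpha_nF$ is a $(1-\kappa\alpha_n/2)$-contraction, so

$$\|x_{n+1}-x^*\|\le(1-\kappa\alpha_n/2)\|x_n-x^*\|+\alpha_n\|Fx^*\|.$$

Thus the iterates are bounded, and $\|x_{n+1}-y_n\|\le M\alpha_n$ for some $M$. Write $d_n=d(x_n)$.

By Lemma 1,

$$\ell_n\gtrsim g(x_n)\qquad\text{under Rules I and III}.\tag{7}$$

If Rule II selects $i$, then $\|v_l\|\le\|v_m+v_i\|+\|v_m\|$ for every $l$. Therefore

$$\ell_n\gtrsim\delta_m+\delta_i\gtrsim\max_l\|v_l\|\gtrsim g(x_n)^{3/2}\qquad\text{under Rule II}.\tag{8}$$

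The next lemma says that if a rate fails, then there are long runs of short steps.

**Lemma 3** *Let $0<\gamma\le1$, and suppose that $d_n/\alpha_n^\gamma$ is unbounded. Then there is an infinite set of indices $n$ along which $d_n/\alpha_n^\gamma\to\infty$ and*

$$d_t\ge d_n/2,\qquad \ell_t^2\lesssim k\alpha_nd_n\tag{9}$$

*for all integers $1\le k\le\alpha_n^{\gamma-1}$ and $n\le t<n+k$.*

*Proof* Call $n$ good if $d_{n+k}\le d_n-k\alpha_n$ for some $1\le k\le\alpha_n^{\gamma-1}$. Suppose that, for some $K$, every large $n$ with $d_n\ge K\alpha_n^\gamma$ is good. Starting from a large index, move from $n$ to such an $n+k$ if $d_n\ge K\alpha_n^\gamma$, and to $n+1$ otherwise.

Since $\sum\alpha_n=\infty$, we eventually visit an index with $d_n\le K'\alpha_n^\gamma$, where $K'=2(K+M)$. Moves of the first kind preserve this inequality, because $K'(\alpha_n^\gamma-\alpha_{n+k}^\gamma)\le k\alpha_n$ for large $n$. Moves of the second kind preserve it because $d_{n+1}\le d_n+M\alpha_n$. Between a visited index $n$ and the next one, $d_t\le d_n+M\alpha_n^\gamma$ and $\alpha_n\le2\alpha_t$. Hence $d_t=O(\alpha_t^\gamma)$, a contradiction.

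So $d_n/\alpha_n^\gamma\to\infty$ along a sequence of indices that are not good. For large such $n$ we have $d_n/2\le d_t\le2d_n$ in the stated range. By (6),

$$d_{t+1}\le d_t-\frac{\sigma\ell_t^2}{4d_n}+M\alpha_n .$$

Summing and using $d_{n+k}>d_n-k\alpha_n$ proves (9). □

**Theorem 4** *Let Assumption 1 hold and let $\alpha_n=(n+1)^{-\theta}$, $0<\theta\le1$. If $\theta=1$, assume $\kappa>1/3$, which holds for $Fx=x-u$. Then, for every starting point,*

$$\|x_n-x^*\|=O(\alpha_n^{1/p}),\qquad p=\begin{cases}2\cdot2^N&\text{under Rule I},\\ 3\cdot2^N&\text{under Rule II},\\ 2^{N+1}-1&\text{under Rule III}.\end{cases}$$

*Proof* Let $r$ be as in Lemma 2. Let $1/\gamma$ equal $2^r$, $3\cdot2^{r-1}$ and $2^r-1$ for the three rules, respectively. Steps 1–3 prove that $d_n=O(\alpha_n^\gamma)$.

Suppose that this fails. Let $n\to\infty$ along the indices of Lemma 3, and put $\zeta=d_n^{2^{r-1}}$.

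**Step 1.** Rule III and case (A).

Under Rule III, $\ell_n\gtrsim\zeta$ in both cases of Lemma 2, by (7) and (3). Taking $k=1$ in (9) gives $d_n^{1/\gamma}\lesssim\alpha_n$, a contradiction. In case (A), estimates (7) and (8) give $\ell_n^2\gtrsim d_n^{1/\gamma}$ under Rules I and II. This again contradicts (9).

It remains to treat these two rules in case (B). Write $z_t=z(x_t)$ and $e_t=e(x_t)$.

**Step 2.** The index $j$ is selected frequently.

Put $\nu=2$ for Rule I and $\nu=3$ for Rule II, so that $\zeta^\nu=d_n^{1/\gamma}$. Let $k_0=\lceil\log^2(1/\alpha_n)\rceil$. Then

$$\alpha_n=o(\zeta^\nu),\qquad \frac{k_0\alpha_nd_n}{\zeta^\nu}\le k_0\alpha_n^\gamma\to0.\tag{10}$$

Take $k=k_0$ for Rule I and $k=k_0\lceil1/\zeta\rceil$ for Rule II. Both choices are allowed in (9). Indeed, $\gamma\le1/2$ in the first case, while $\gamma\le1/3$ and $k\lesssim k_0\alpha_n^{-1/3}$ in the second.

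By (3), (7) and (8), $\ell_t\gtrsim e_t$. Hence (9), (10) and (3) give, uniformly for $n\le t<n+k$,

$$\ell_t=o(\zeta),\qquad e_t=o(\zeta),\qquad z_t\gtrsim\zeta.\tag{11}$$

Suppose that an index $i\ne j$ is selected at time $t$. Then (6) applies to every $w\in\Omega$. Thus $e_{t+1}\le\vartheta e_t+M\alpha_n$ for a constant $\vartheta<1$. We also have $z_t^\nu\lesssim e_t$. This follows from $\delta_j\le\delta_i$ under Rule I, and from $\|v_j\|\lesssim\delta_m+\delta_i$ under Rule II.

If $k_0$ consecutive steps in the range avoided $j$, the last of them would satisfy

$$\zeta^\nu\lesssim e_t\lesssim\vartheta^{k_0-1}+\alpha_n\lesssim\alpha_n,$$

contrary to (10). So $j$ is selected in every block of $k_0$ steps. Under Rule I such a step has length $\ell_t\asymp z_t$, contrary to (11). This settles Rule I.

**Step 3.** Rule II.

A step selecting $j$ has length $\ell_t\gtrsim\delta_j\gtrsim\zeta^2$. By Step 2,

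$$\sum_{t=n}^{n+k-1}\ell_t\gtrsim\zeta.\tag{12}$$

At such a step, the formula for $\tau_t$ and (11) give

$$\frac{\|v_j\|}{\|v_m+v_j\|}=\frac{\|v_j\|\,\ell_t}{\rho_t(\delta_m^2+\delta_j^2)}\lesssim\frac{\ell_t}{z_t}=o(1).$$

Put $\mathbf n_t=(x_t-y_t)/\ell_t$. By Lemma 1(ii), every step in the range, whether or not it selects $j$, satisfies

$$\langle\mathbf n_t,x_t-w'\rangle\ge-o(1)\|x_t-w'\|\qquad(w'\in\Omega).\tag{13}$$

We now adapt the classical interior-ball estimate for projection methods (compare [6]). Let

$$\eta=\max\Big\{e_n,\ k\alpha_n,\ \max_{n\le t<n+k}\ell_t\Big\}.$$

We have $k\alpha_n/\zeta\lesssim k_0\alpha_n/\zeta^2\le k_0\alpha_n^{1/3}$, so $\eta=o(\zeta)$. Move $P_\Omega x_n$ a distance $O(\eta)$ toward a fixed interior point of $\Omega$. This gives a point $w$ such that the closed ball $B(w,2\eta)$ lies in $\Omega$ and $\|x_n-w\|\le D\eta$, with $D$ independent of $n$.

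Suppose that $\|x_t-w\|\le(D+M)\eta$. Taking $w'=w+2\eta\mathbf n_t$ in (13) gives $\langle\mathbf n_t,x_t-w\rangle\ge\eta$ for large $n$. Hence $\|y_t-w\|^2\le\|x_t-w\|^2-\eta\ell_t$, and

$$\|x_{t+1}-w\|\le\|x_t-w\|-\frac{\ell_t}{2(D+M)}+M\alpha_n.$$

Since $k\alpha_n\le\eta$, induction shows that this holds throughout the range. Summing gives $\sum_t\ell_t\le2(D+M)^2\eta=o(\zeta)$, contrary to (12).

**Step 4.** The distance to $x^*$.

If $\Gamma$ is a singleton, then $\gamma=1/p$ and we are done. Otherwise $r=N$, so $2/p\le\gamma\le1$. The definition of $x^*$ gives

$$\langle Fy_n,y_n-x^*\rangle\ge\kappa\|y_n-x^*\|^2-\|Fx^*\|\,d(y_n).$$

By (6), for large $n$,

$$\|x_{n+1}-x^*\|^2\le(1-2\kappa\alpha_n)\|x_n-x^*\|^2+O(\alpha_n^{1+2/p}).$$

Also $\alpha_{n+1}^{2/p}\ge\big(1-\frac{2\theta}{p(n+1)}\big)\alpha_n^{2/p}$. Since $p\ge3$, our assumptions give $2\kappa\alpha_n-\frac{2\theta}{p(n+1)}\gtrsim\alpha_n$ for large $n$. Induction yields $\|x_n-x^*\|^2=O(\alpha_n^{2/p})$. □

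### 3.2 Matching lower bounds

The following problem is a version, made of balls, of the standard chain of squares used to test error bounds [2, 11, 14].

**Example 1** Let $H=\mathbb R^m$, with unit vectors $\mathbf e_i$. Write $x=(\xi_1,\dots,\xi_m)$ and $\xi_0=0$. Set

$$A_ix=\tfrac12(\xi_{i-1},\xi_i),\qquad q_i(y)=\|y-(\tfrac12,0)\|^2-\tfrac14\qquad(1\le i\le N),$$

and $q_m(x)=\|x-\mathbf e_N\|^2-1$. The constraints are $h_i\le0$, where

$$h_i(x)=\tfrac12(\xi_{i-1}^2+\xi_i^2)-\xi_{i-1}\quad(i\le N),\qquad h_m(x)=\tfrac12\|x\|^2-\xi_N.$$

They force the coordinates to vanish one after another. Thus $\Gamma=\{0\}$ and $x^*=0$.

From now on $Fx=x-u$ and $\alpha_n\in(0,1)$. For small $\omega>0$ we work in the convex set

$$\mathcal K=\{x:\ |\xi_i|\le\xi_m\le\omega\text{ for all }i,\quad \xi_i\ge0\text{ for }i\ge2\}.$$

Fix $\Lambda\ge3m$ and $\beta\in(0,1/2)$. A step

$$y=x-\sum_{i=1}^m\mu_i\nabla h_i(x),\qquad\mu_i\ge0,$$

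from $x\in\mathcal K$ is called *admissible* if:

(a) $\mu_1\le1-2\beta$, and $\mu_1=0$ unless $\xi_1>0$;

(b) for $i\ge2$, $\mu_i\le\Lambda\omega$, and $\xi_{i-1}+\mu_i\le\Lambda\xi_i^2$ whenever $\mu_i>0$.

For $x\in\mathcal K$ and $i\ge2$, the definition of $h_i$ gives

$$\xi_{i-1}+2h_i(x)\le m\xi_i^2\qquad\text{if }\xi_{i-1}\ge0.\tag{14}$$

In particular, (b) holds for the index $i$ if $\xi_{i-1}\ge0$ and $\mu_i\le5h_i^+(x)$.

**Lemma 5** *Let $\omega$ be sufficiently small in terms of $N,\Lambda,\beta$, and let $u\in\mathcal K$ have last coordinate $\omega$.*

*(i) An admissible step stays in $\mathcal K$ and keeps nonnegative coordinates nonnegative.*

*(ii) There are $c_1,c_2,T_0>0$ with the following property. For each $0<T\le T_0$ there is a function $\Psi$ on $\mathcal K$ such that $|\Psi(x)|\le2\xi_m$, and $\Psi(x)\ge T/2$ when $\xi_m\ge T$. If the step from $x$ to $y$ is admissible, $\alpha\in(0,1)$, and $x'=\alpha u+(1-\alpha)y$ has last coordinate less than $T$, then*

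$$\Psi(x')\ge\Psi(x)+\frac{\omega\alpha}4-R,\qquad R=c_1\mu_1T^{2^m-1}\,\mathbf 1_{\{\xi_1\le c_2T^{2^N}\}}.\tag{15}$$

*(iii) Let $x_1=u$ and $x_{t+1}=\alpha_tu+(1-\alpha_t)y_t$. If every step with $t<n$ is admissible and has $R\le\omega\alpha_t/4$, then $\|x_n\|\ge T/4$.*

*Proof* (i) The coordinates $\eta_i$ of $y$ are

$$\eta_m=(1-\mu_m)\xi_m,\qquad \eta_i=(1-\mu_i-\mu_m)\xi_i+\lambda_i\mu_{i+1}\quad(i\le N),\tag{16}$$

where $\lambda_i=1-\xi_i$ for $i<N$ and $\lambda_N=1$. For small $\omega$, the factors in parentheses are at least $\beta$, and $\lambda_i\ge1/2$. Hence $\eta_i\ge-\eta_m$, and $\eta_i\ge\beta\xi_i$ if $\xi_i\ge0$.

If $\mu_{i+1}=0$, then $\eta_i\le\eta_m$. If $\mu_{i+1}>0$, then (a) and (b) give

$$\eta_i\le\xi_i+\mu_{i+1}+2\Lambda\omega\xi_m\le3\Lambda\omega\xi_m\le\eta_m.$$

(ii) Put $B=2(m+1)/\beta$. Define caps $T_i$ and weights $a_i$ by

$$T_m=T,\quad a_m=1,\qquad T_{i-1}=\Lambda(T_i/\beta)^2,\quad a_{i-1}=Ba_iT_i\qquad(2\le i\le m),$$

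and let

$$\Psi(x)=\sum_{i=1}^m a_i\min\{\xi_i,T_i\}.$$

Take $\omega\le1/(2B)$. Choose $T_0\le\omega/2$ so small that $T_i\le T$ and $\sum_{i<m}a_i\le1/8$ whenever $T\le T_0$. Then $|\Psi(x)|\le2\xi_m$. If $\xi_m\ge T$, then $\Psi(x)\ge T-a_1\omega\ge T-BT\omega\ge T/2$.

Let $I=\{i:\xi_i\le T_i/\beta\}$. The hypothesis on $x'$ implies $\eta_m<T$, so $m\in I$. We compare $\Psi(y)$ and $\Psi(x)$ by means of (16).

- If $i\notin I$, both $\xi_i$ and $\eta_i$ exceed $T_i$, and the $i$th term does not change.
- If $i\in I$, the shrinking factor in (16) costs at most $a_i(\mu_i+\mu_m)T_i/\beta$.
- If $i\in I$, $i\ge2$ and $\mu_i>0$, then (b) gives $\xi_{i-1}+\mu_i\le T_{i-1}$. So the term with index $i-1$ gains at least $a_{i-1}\mu_i/2$, apart from the cost just counted.

Consequently,

$$\Psi(y)-\Psi(x)\ge\sum_{i\in I,\ i\ge2}\frac{a_{i-1}\mu_i}2-\sum_{i\in I}\frac{a_iT_i(\mu_i+\mu_m)}\beta\ge-\frac{a_1T_1\mu_1}{\beta}\mathbf 1_{\{1\in I\}}.$$

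The last inequality holds because the coefficient of $\mu_m$ is at least $BT/2-(m+1)T/\beta=0$, and those of $\mu_2,\dots,\mu_N$ are nonnegative. The recursions show that $T_1/\beta=c_2T^{2^N}$ and $a_1T_1/\beta=c_1T^{2^m-1}$ for constants $c_1,c_2$.

Passing from $y$ to $x'$ increases the last term of $\Psi$ by $\alpha(\omega-\eta_m)\ge\omega\alpha/2$. It decreases the other terms by at most $2\omega\alpha\sum_{i<m}a_i\le\omega\alpha/4$. This proves (15).

(iii) We may assume that the last coordinate of $x_n$ is less than $T$. Let $k<n$ be the last index at which that coordinate is at least $T$. By (ii), $2\|x_n\|\ge\Psi(x_n)\ge\Psi(x_k)\ge T/2$. □

**Theorem 6** *Consider Example 1 with $\overline\rho<1$, $Fx=x-u$ and $x_1=u=\omega(\mathbf e_m-\mathbf e_1)$, where $\omega>0$ is sufficiently small in terms of $N,\underline\rho,\overline\rho$. There is $c>0$ such that, for every nonincreasing sequence $\{\alpha_n\}\subset(0,1)$ and every $n$,*

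$$\|x_n-x^*\|\ge\begin{cases}c\,\alpha_n^{1/(2\cdot2^N)}&\text{under Rule I, for }N\ge1,\\[2pt] c\,\alpha_n^{1/(3\cdot2^N)}&\text{under Rule II, for }N\ge2.\end{cases}$$

*Proof* Put $\nu=2$ for Rule I and $\nu=3$ for Rule II. Set

$$c_0=\tfrac15\min\{\underline\rho,1-\overline\rho\},\qquad K=\frac{3N+1}{c_0},\qquad \beta=\tfrac14,\qquad \Sigma=\sum_{l=3}^mh_l^+.$$

In this proof, implied constants depend only on $N,\underline\rho,\overline\rho$. We choose $\Lambda$ large in terms of these, and then $\omega$ small. We show by induction that all steps are admissible and that

$$x_n\in\mathcal K,\qquad \Sigma(x_n)\le Kh_2(x_n),\qquad h_2(x_n)\ge\omega\alpha_n/2.\tag{17}$$

This holds for $n=1$, since $h_2(u)\ge\omega$ and $\Sigma(u)\le\omega^2$. Assume (17) at $x=x_n$. Let $i$ be the selected index, and drop the subscript $n$ from $y_n,\rho_n,\tau_n$.

**Step 1.** We estimate the multipliers.

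On $\mathcal K$ we have $\nabla h_1=\xi_1\mathbf e_1$ and $\nabla h_l=-\mathbf e_{l-1}+O(\omega)$ for $l\ge2$. Up to scalar factors $1+O(\omega)$,

$$\delta_l=\tfrac12h_l^+,\quad v_l=\tfrac14h_l^+\nabla h_l\quad(l\le N),\qquad \delta_m=h_m^+,\quad v_m=h_m^+\nabla h_m.\tag{18}$$

Under Rule I, the only nonzero multiplier is $\mu_i=\rho h_i/\|\nabla h_i\|^2$.

Under Rule II we have $N\ge2$, so $|\langle v_m,v_l\rangle|\lesssim\omega\|v_m\|\|v_l\|$ for $l\le N$. Also $\|v_m\|\lesssim\|v_2\|$ by (17). Thus

$$\|v_m+v_l\|^2=\|v_m\|^2+\|v_l\|^2+O(\omega)\|v_2\|\|v_l\|.$$

It follows that $\|v_i\|\ge\|v_2\|/2$. If $i=2$, it also follows that $\|v_l\|\le2\|v_2\|$ for all $l\le N$. Up to factors $1+O(\omega)$, near orthogonality and (18) give

$$\rho\le\tau\le\frac{4\rho}{\|\nabla h_i\|^2},\qquad \mu_i=\frac\tau4h_i^+,\qquad \mu_m=\tau h_m^+.\tag{19}$$

**Step 2.** The step is admissible and $\Sigma(y)\le Kh_2(y)$.

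Let $S=\mu_1|\xi_1|+\sum_{l\ge2}\mu_l$. Since $\|y\|\le\|x\|=O(\omega)$ by (6),

$$\begin{aligned}h_2(y)&=h_2(x)+\mu_1\xi_1-\mu_2+O(\omega S),\\ h_l(y)&=h_l(x)-\mu_l+O(\omega S)\qquad(l\ge3).\end{aligned}\tag{20}$$

*Case 1: $i=1$.* The selection rule and Step 1 give

$$h_2(x)\lesssim|\xi_1|^\nu.\tag{21}$$

Since $h_2(x)>0$ and $h_2(x)\ge-\xi_1$, this forces $\xi_1>0$. Step 1 gives $\mu_1\le(1+O(\omega))\rho/2\le1/2$, so (a) holds. Under Rule II, (17), (19) and (21) give

$$\mu_m\lesssim\tau h_2(x)\lesssim\tau\xi_1^3\lesssim\mu_1\xi_1.$$

By (14), $\xi_1\le m\xi_2^2\le m\xi_m^2$, and $\xi_N\le m\xi_m^2$ if $\mu_m>0$. So (b) holds for large $\Lambda$.

Under both rules $\mu_2=0$ and $S\lesssim\mu_1\xi_1$. By (20), $h_2$ increases by $(1+O(\omega))\mu_1\xi_1$, while $\Sigma$ increases by at most $O(\omega)\mu_1\xi_1$. Hence $Kh_2-\Sigma$ does not decrease.

*Case 2: $i\ge3$.* Here $\mu_1=\mu_2=0$ and $\mu_l\le5h_l^+(x)$ for all $l$. The step is admissible by (14). By (20),

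$$\Sigma(y)\le\Sigma(x)-S/5+O(\omega S),\qquad h_2(y)=h_2(x)+O(\omega S).$$

Again $Kh_2-\Sigma$ does not decrease.

*Case 3: $i=2$.* Write $\mu_2=\chi h_2(x)$. By Step 1, $c_0\le\chi\le1-c_0$, and $\mu_l\le5h_l^+(x)$ for all $l$. Admissibility follows from (14), except for the index $2$ when $\xi_1<0$. In that case $\mu_2\le2\omega$ and

$$\xi_1+\mu_2\le-|\xi_1|+(1-c_0)\big((1+\omega/2)|\xi_1|+\xi_2^2/2\big)\le\xi_2^2.$$

So (b) holds there too.

Next, $S\lesssim h_2(x)$. The selection rule gives $h_l^+(x)\le3h_2(x)$ for $3\le l\le N$, and also for $l=m$ under Rule I. Under Rule II, (19) gives $\mu_m\ge2\chi h_m^+(x)$. For both rules, (17) and (20) therefore yield

$$\begin{aligned}\Sigma(y)&\le\big(3N+K(1-2\chi)^++O(\omega)\big)h_2(x),\\ h_2(y)&=\big(1-\chi+O(\omega)\big)h_2(x).\end{aligned}$$

Since $1-\chi-(1-2\chi)^+=\min\{\chi,1-\chi\}\ge c_0$, the choice of $K$ gives $\Sigma(y)\le Kh_2(y)$.

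**Step 3.** We complete the induction.

By Lemma 5(i) and convexity, $x_{n+1}\in\mathcal K$. The function $\Sigma$ is convex, $h_2$ is quadratic, and $\|y-u\|=O(\omega)$. Hence

$$\begin{aligned}\Sigma(x_{n+1})&\le(1-\alpha_n)\Sigma(y)+\alpha_n\omega^2,\\ h_2(x_{n+1})&\ge(1-\alpha_n)h_2(y)+\alpha_n\big(\omega-O(\omega^2)\big).\end{aligned}$$

Step 2 gives $0\le\Sigma(y)\le Kh_2(y)$. Since $\alpha_{n+1}\le\alpha_n$, we obtain (17) for $n+1$.

**Step 4.** We apply Lemma 5.

Fix $n$. If $\mu_1>0$ at a time $t<n$, then (17) and (21) give $\xi_1\gtrsim(\omega\alpha_n)^{1/\nu}$ at that time. Take $T=c'\alpha_n^{1/(\nu2^N)}$. If $c'>0$ is small enough, independently of $n$, then $T\le T_0$ and $\xi_1>c_2T^{2^N}$ at all such times. Thus $R=0$ at every step before $n$, and Lemma 5(iii) gives $\|x_n\|\ge T/4$. □

The last theorem applies to every selection rule, including rules that use the whole history and the problem data.

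**Theorem 7** *Let $N\ge1$ and $\overline\rho<2$. Consider Example 1 with $x_1=u=\omega\mathbf e_m$, where $\omega>0$ is sufficiently small in terms of $N,\overline\rho$. At each step choose any violated constraint $i$ and any $\rho_n\in[0,\overline\rho]$, and set*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(x_n-\rho_n\frac{g_i(x_n)}{\|\nabla g_i(x_n)\|^2}\nabla g_i(x_n)\Big),\qquad\alpha_n\in(0,1).$$

*(i) If $\{\alpha_n\}$ is nonincreasing, then $\|x_n-x^*\|\ge c\,\alpha_n^{1/(2^{N+1}-1)}$ for some $c>0$ and all $n$.*

*(ii) If $\sum\alpha_n=\infty$, then $\limsup_n n^\gamma\|x_n-x^*\|=\infty$ for every $\gamma>1/(2^{N+1}-1)$.*

*Proof* Take $\Lambda=3m$ and $\beta=(2-\overline\rho)/4$. At a nonnegative point of $\mathcal K$, the step has $\mu_1\le\overline\rho/2=1-2\beta$ and $\mu_l\le5h_l^+$ for $l\ge2$. By (14), Lemma 5(i) and induction, all iterates are nonnegative points of $\mathcal K$ and all steps are admissible.

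(i) Take $T=c'\alpha_n^{1/(2^m-1)}$ with $c'$ small. Then $R\le\omega\alpha_n/4\le\omega\alpha_t/4$ for $t<n$, and Lemma 5(iii) applies.

(ii) Suppose that $\|x_n\|\le Dn^{-\gamma}$ for all $n$. For large $k$, take $T=2Dk^{-\gamma}$ and sum (15) over $k\le t<2k$. This gives

$$\frac\omega4\sum_{t=k}^{2k-1}\alpha_t\le4T+c_1kT^{2^m-1}=O\big(k^{-\gamma}+k^{1-\gamma(2^m-1)}\big).$$

Both exponents are negative. Summing over powers of two gives $\sum\alpha_t<\infty$, a contradiction. □

## 4 Comparison of the algorithms

Lemma 5 also shows what the self-adaptive step gains over a constant step.

**Example 2** In Example 1, take $x_1=u=\omega\mathbf e_m$ with $\omega$ small, and let $\{\alpha_n\}$ be nonincreasing. Replace Steps 1 and 2 by the simultaneous step

$$y_n=x_n-\lambda\sum_{i=1}^mv_i(x_n),\qquad0<\lambda\le1.$$

By (18), $\mu_i\le2h_i^+$ for all $i$. So the steps are admissible, as in Theorem 7. Now $\mu_1\le\xi_1^2$, and hence $R\le c_1c_2^2T^{2^{N+2}-1}$. Lemma 5(iii) gives

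$$\|x_n-x^*\|\ge c\,\alpha_n^{1/(2^{N+2}-1)}.$$

Table 1 collects the proved exponents for $Fx=x-u$, $\alpha_n=1/(n+1)$ and $0<\underline\rho\le\overline\rho<1$.

**Table 1** The power $p$ in the worst-case iteration count $\epsilon^{-p}$ for error $\epsilon$ under Assumption 1

| Method | General $N$ | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|---|
| Longest step (Rule III) | $2\cdot2^N-1$ | 7 | 15 | 31 |
| Largest residual (Rule I) | $2\cdot2^N$ | 8 | 16 | 32 |
| Largest gradient (Rule II, $N\ge2$) | $3\cdot2^N$ | 12 | 24 | 48 |
| Constant step (Example 2) | $\ge4\cdot2^N-1$ | $\ge15$ | $\ge31$ | $\ge63$ |

**Remark 2** We add three comments on the scope of these results.

- The constants depend on the problem. Example 1 has no Slater point, and its operators $A_1,\dots,A_N$ are not injective. The bounds do not predict the speed on randomly generated data.
- Theorem 4 covers all relaxation factors allowed by the convergence theorems of [13]. Theorem 6 covers the full ranges for their Algorithms 1, 3 and 4. For their Algorithm 2 it covers the part $(0,2)$ of the range $(0,4)$.
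- We do not decide whether Theorem 4 is sharp for Rules I and II when the factors are at least $1$, or for Rule II when $N=1$.

## 5 Conclusions

For finite-dimensional problems satisfying Assumption 1, the strong convergence theorems of [13] can be strengthened to polynomial rates whose exponents depend only on $N$ and the anchor weights. With weights $1/(n+1)$ and relaxation factors in a compact subset of $(0,1)$, the exact worst-case exponents are $1/(2\cdot2^N)$ for residual selection and, when $N\ge2$, $1/(3\cdot2^N)$ for gradient selection. Both improve on the constant-step scheme of Example 2. Residual selection is within a factor of order $1/\epsilon$ of the best iteration count for the methods of Theorem 7, and selecting the longest step closes this gap.
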